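# One Product Rule Gives the Population Neural Tangent Kernels of Four Graph Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The way a Graph Convolutional Network (GCN) normalizes the adjacency matrix determines how much node degrees interfere with class structure. Sabanayagam, Esser and Ghoshdastidar quantified this effect by computing the *Neural Tangent Kernel* of a linear GCN for four convolutions under the population *Degree Corrected Stochastic Block Model*. Their proof uses the infinite width kernel of a non-linear network, a spectral decomposition, and a separate calculation for each convolution.

We give a short, self-contained proof based on one product rule for block matrices. The proof (i) handles the four convolutions and any number of classes in one calculation; (ii) uses no eigenvectors and no limit theorem, and is exact at every width; (iii) recovers the published formulas for symmetric, row and column normalization, and corrects those for the unnormalized adjacency, which are false as printed.

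## 1 Introduction

Each layer of a GCN multiplies the node representations by a matrix $\mathbf S$ built from the adjacency matrix $\mathbf A$ and the degree matrix $\mathbf D$. The usual choice is $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ (Kipf & Welling, 2017). Sabanayagam, Esser & Ghoshdastidar (2023), abbreviated SEG below, gave a theoretical reason to prefer $\mathbf D^{-1}\mathbf A$. Their main result, Theorem 4, lists the Neural Tangent Kernel (NTK) of a linear GCN and its class separability for four convolutions under the Degree Corrected Stochastic Block Model (DC-SBM). Row normalization is the only one of the four whose kernel ignores the degrees of individual nodes.

The original proof has several stages. It derives the NTK for a general activation through forward and backward recursions at infinite width. It then diagonalizes the symmetric convolution and transfers the decomposition to the row and column cases by two further calculations. The unnormalized case is extrapolated from $\mathbf A^2$ and $\mathbf A^4$. Class separabilities are summed case by case, and more than two classes require another calculation. Yet the resulting kernels look very much alike, which raises the question: *is there one identity behind all of them?*

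There is. All four convolutions are diagonal rescalings of the same block matrix, and multiplying two such block matrices multiplies their contrast parameters.

**Contributions.** The argument starts from the definition of the NTK and invokes no result of SEG.

**(i)** In Sections 2–3, we state the two elementary lemmas that we need: the NTK of a linear GCN and the product rule.

**(ii)** In Section 4, we obtain the four kernels and their class separabilities for every depth, width and number of classes.

**(iii)** In Section 4.2, we show that the printed formulas for the unnormalized adjacency are false, so for this convolution we prove a corrected statement. We also show that equal class sizes, which SEG assume inside their proof, cannot be omitted.

Section 5 discusses related work. Appendices A.1–A.3 contain the entire proof of the main theorem.

**Notations.** Matrices and vectors are set in bold. We write $\odot$ for the entry-wise product, $\mathbb 1[\cdot]$ for an indicator and $[n]=\{1,\dots,n\}$. For a non-negative vector, $\|\mathbf w\|_1=\sum_i w_i$, and $\|\cdot\|$ is the Euclidean norm. A network of depth $d\ge0$ has $L:=d+1$ weight matrices.

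## 2 Neural Tangent Kernel for Linear GCN

**Setup.** Let $\mathbf X\in\mathbb R^{n\times h_0}$ hold the node features and let $\mathbf S\in\mathbb R^{n\times n}$. With the identity activation, the GCN of SEG is

$$
\mathbf F=\frac{1}{\sqrt{h_1\cdots h_d}}\;\mathbf S^{L}\mathbf X\,\mathbf W_1\cdots\mathbf W_{L},\qquad \mathbf W_k\in\mathbb R^{h_{k-1}\times h_k},
$$

where all weights are independent $\mathcal N(0,1)$ variables. The kernel is computed for one output coordinate, as in SEG, so $h_L=1$. The NTK (Jacot et al., 2018) between nodes $i$ and $j$ is

$$
\boldsymbol\Theta^{(d)}_{ij}:=\sum_{k=1}^{L}\mathbb E\left\langle\frac{\partial F_i}{\partial\mathbf W_k},\frac{\partial F_j}{\partial\mathbf W_k}\right\rangle .
$$

**Lemma 1 (NTK for linear GCN).** *For all $\mathbf S$, $\mathbf X$ and widths $h_1,\dots,h_d$,*

$$
\boldsymbol\Theta^{(d)}=L\,\mathbf S^{L}\mathbf X\mathbf X^T(\mathbf S^{L})^T .
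$$

**Comparison to SEG.** SEG obtain this expression by specializing a non-linear formula in the limit $h_1,\dots,h_d\to\infty$. Lemma 1 shows that the expectation does not depend on the widths, so it also equals that limit. The lemma is the standard computation for a deep linear network, applied to the input $\mathbf S^L\mathbf X$. We prove it in Appendix A.1.

## 3 Framework of the Proof

We use the convolutions and the two assumptions of SEG.

**Definition 1.** $\mathbf S_{sym}:=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, $\ \mathbf S_{row}:=\mathbf D^{-1}\mathbf A$, $\ \mathbf S_{col}:=\mathbf A\mathbf D^{-1}$ and $\mathbf S_{adj}:=\frac1n\mathbf A$.

**Assumption 1 (Orthonormal features).** $\mathbf X\mathbf X^T=\mathbf I_n$.

**Graph Model.** In the DC-SBM (Karrer & Newman, 2011), node $i$ has a class $\mathcal C_i\in[K]$, where $K\ge2$, and a degree correction $\pi_i\in(0,1]$. We write $\sum_i\pi_i=cn$. The connection parameters are $p,q\in[0,1]$, not both zero. Zero degree corrections and $p=q=0$ are excluded because $\mathbf D$ would be singular.

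**Assumption 2 (Population DC-SBM).** For all $i,j\in[n]$, $\mathbf A_{ij}=p\pi_i\pi_j$ if $\mathcal C_i=\mathcal C_j$, and $\mathbf A_{ij}=q\pi_i\pi_j$ otherwise.

**Class Separability.** We write $\tilde{\boldsymbol\Theta}^{(d)}$ for the NTK under these assumptions and define

$$
r:=\frac{p-q}{p+(K-1)q},\qquad
\delta_{ij}:=K\,\mathbb 1[\mathcal C_i=\mathcal C_j]-1,\qquad
\zeta^{(d)}:=\frac{K^2}{(K-1)n^2}\sum_{i,j}\delta_{ij}\tilde{\boldsymbol\Theta}^{(d)}_{ij}.
$$

For $K=2$ these are the quantities of SEG. Indeed $r=\frac{p-q}{p+q}$ and $\delta_{ij}=\pm1$, and $\zeta^{(d)}$ is $4/n^2$ times the difference between the in-class and out-of-class sums, as in their Appendix B.3.1.

**Product Rule.** Call a non-negative vector *balanced* if it has the same sum over every class. For $a\in\mathbb R$, let $\mathbf R(a)$ be the symmetric $n\times n$ matrix with entries $1+a\delta_{ij}$.

**Lemma 2 (Product rule).** *If $\mathbf w$ is balanced, then for all $i,j$,*

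$$
\sum_k \delta_{ik}w_k=0,\qquad \sum_k\delta_{ik}w_k\delta_{kj}=\|\mathbf w\|_1\,\delta_{ij}. \tag{1}
$$

*Consequently, for all $a,b\in\mathbb R$,*

$$
\mathbf R(a)\,\mathrm{diag}(\mathbf w)\,\mathbf R(b)=\|\mathbf w\|_1\,\mathbf R(ab). \tag{2}
$$

## 4 One Calculation Covers All Four Convolutions

**Theorem 1 (Population NTKs and their class separability).** *Let Assumptions 1 and 2 hold. Suppose that every class has $n/K$ nodes, and that the sums of $\pi_i$, $\sqrt{\pi_i}$ and $\pi_i^2$ over every class are $cn/K$, $\tau$ and $\gamma$, respectively. Then, for every depth $d$, all widths and all $i,j$,*

$$
\begin{aligned}
\big(\tilde{\boldsymbol\Theta}^{(d)}_{sym}\big)_{ij}&=(d+1)\big(1+\delta_{ij}r^{2d+2}\big)\frac{\sqrt{\pi_i\pi_j}}{cn},
&\qquad\zeta^{(d)}_{sym}&=\frac{K^4\tau^2(d+1)}{n^2(cn)}\,r^{2d+2},\\
\big(\tilde{\boldsymbol\Theta}^{(d)}_{row}\big)_{ij}&=(d+1)\big(1+\delta_{ij}r^{2d+2}\big)\frac{K\gamma}{(cn)^2},
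&\zeta^{(d)}_{row}&=\frac{K^3\gamma(d+1)}{(cn)^2}\,r^{2d+2},\\
\big(\tilde{\boldsymbol\Theta}^{(d)}_{col}\big)_{ij}&=(d+1)\big(1+\delta_{ij}r^{2d+2}\big)\frac{n\pi_i\pi_j}{(cn)^2},
&\zeta^{(d)}_{col}&=\frac{K^2(d+1)}{n}\,r^{2d+2},
\end{aligned}
$$

*and*

$$
\begin{aligned}
\big(\tilde{\boldsymbol\Theta}^{(d)}_{adj}\big)_{ij}&=(d+1)\,\pi_i\pi_j\,\frac{\gamma^{2d+1}}{n^{2d+2}}\cdot\frac{(p+(K-1)q)^{2d+2}+\delta_{ij}(p-q)^{2d+2}}{K},\\
\zeta^{(d)}_{adj}&=\frac{K(d+1)c^2\gamma^{2d+1}}{n^{2d+2}}\,(p-q)^{2d+2}.
\end{aligned}
$$

For $K=2$, the first six formulas are exactly those of Theorem 4 of SEG, and the last two correct theirs. The three conditions on $\boldsymbol\pi$ appear in their statement, and equal class sizes are imposed at the start of their Appendix B.3. Our Appendix A.4 gives the kernels without these conditions.

**Comparison of the convolutions.** The proof writes each convolution as $\mathrm{diag}(\mathbf u)\mathbf R(r)\mathrm{diag}(\mathbf v)$ and shows that its kernel is a scalar multiple of $\mathrm{diag}(\mathbf u)\mathbf R(r^{2d+2})\mathrm{diag}(\mathbf u)$. The right factor $\mathbf v$ affects only the scale, while the left factor $\mathbf u$ stays in the kernel. *Row normalization removes the degrees because its left factor is constant.*

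### 4.1 Impact of Depth

If $p,q>0$, then $|r|<1$. Also $|p-q|\gamma/n\le 1/K$, because $\pi_i\le1$. All four class separabilities therefore vanish exponentially as $d\to\infty$, which is the over-smoothing statement in Corollary 1 of SEG. Their Theorem 2, on homogeneous degrees, is the case $K=2$, $\pi_i=c$.

### 4.2 The Printed Statement Needs Two Amendments

**Unnormalized adjacency.** SEG print $\zeta^{(d)}_{adj}=(d+1)c^2\gamma^{2^{d+1}-1}(p-q)^{2d+2}/n^{2d+2}$, and give the kernel entries as binomial sums of order $2^{d+1}$.

Take $K=2$, $n=6$, $\pi_i=1$, $p=1$, $q=0$ and $d=2$, so that $c=1$ and $\gamma=3$. Then $2\mathbf S_{adj}$ is the orthogonal projection that averages over each class, and Lemma 1 gives $\tilde{\boldsymbol\Theta}^{(2)}_{adj}=\frac{3}{64}(2\mathbf S_{adj})$. The in-class entries are $1/64$ and $\zeta^{(2)}_{adj}=1/32$. The printed formulas give $18$ and $9/64$.

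Three changes turn their formulas into ours:

- replace $2^{d+1}$ by $2(d+1)$, and $2^d$ by $d+1$ in the summation limits;
- restore the factor $q^{2l}$ in the in-class sum;
- multiply $\zeta_{adj}^{(d)}$ by $2$.

**Class sizes.** The three conditions on $\boldsymbol\pi$ do not force the classes to have equal size, and the formula for $\tilde{\boldsymbol\Theta}_{col}$ can fail when they do not. Appendix A.4 gives an example on seven nodes. This is why we have moved the hypothesis from the proof into the statement.

## 5 Discussion

**Related Work.** The closest work is SEG, to whom the setting, the theorem and its interpretation are due. We know of no other proof of their theorem, and the recent survey of Ayday, Sabanayagam & Ghoshdastidar (2026) refers to the original paper for it. Ayday, Yang & Ghoshdastidar (2026) compute the Gaussian process kernel of a linear GCN on a population block model with two classes and no degree correction. Their exponents are linear in the depth, in agreement with our correction. Yang et al. (2024) give a layer-wise recursion for the node-level NTK at infinite width.

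Our ingredients are individually known. Exact computations of the mean NTK at finite width appear in Hanin & Nica (2020), for ReLU networks. Separating a population DC-SBM matrix into diagonal factors and a block matrix is standard in spectral clustering (Qin & Rohe, 2013). Modell & Rubin-Delanchy (2021) show that the random walk Laplacian corrects spectral embeddings for degree. Identity (2) is a weighted form of the composition law for $K$-ary symmetric channels, or equivalently the semigroup property of the noise operator (O'Donnell, 2014). Our contribution is to use this law with two different weight vectors, one for the powers of $\mathbf S$ and one for their Gram matrix. This replaces both the diagonalization and the case analysis.

**Conclusion.** The comparison of graph convolutions under the population DC-SBM rests on two facts. Every layer of a linear GCN contributes the same Gram matrix to the NTK, and every multiplication by $\mathbf S$ or $\mathbf S^T$ multiplies the class contrast by $r$.

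**Possible extensions.** *(i) Convolutions.* The calculation applies to $\mathbf D^{-\alpha}\mathbf A\mathbf D^{-\beta}$ with $u_i\propto\pi_i^{1-\alpha}$ and $v_i\propto\pi_i^{1-\beta}$, whenever $\boldsymbol\pi$, $\mathbf u$, $\mathbf u\odot\mathbf v$ and $\mathbf v\odot\mathbf v$ are balanced. *(ii) Architectures.* We have not treated the separate results of SEG on ReLU networks and skip connections. *(iii) Sampled graphs.* Lemma 1 holds for any graph, so an extension to sampled graphs reduces to the concentration of $\mathbf S^L(\mathbf S^L)^T$.

## References

N. Ayday, M. Sabanayagam and D. Ghoshdastidar. Different statistical perspectives for understanding generalisation in graph neural networks. arXiv:2605.25452, 2026.

N. Ayday, L. Yang and D. Ghoshdastidar. Gaussian process limit reveals structural benefits of graph transformers. arXiv:2603.17569, 2026.

A. Choudhry. Equal sums of like powers. *Rocky Mountain Journal of Mathematics*, 31(1), 2001.

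B. Hanin and M. Nica. Finite depth and width corrections to the neural tangent kernel. In *International Conference on Learning Representations*, 2020.

A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In *Advances in Neural Information Processing Systems*, 2018.

B. Karrer and M. E. J. Newman. Stochastic blockmodels and community structure in networks. *Physical Review E*, 83:016107, 2011.

T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. In *International Conference on Learning Representations*, 2017.

A. Modell and P. Rubin-Delanchy. Spectral clustering under degree heterogeneity: A case for the random walk Laplacian. arXiv:2105.00987, 2021.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

T. Qin and K. Rohe. Regularized spectral clustering under the degree-corrected stochastic blockmodel. In *Advances in Neural Information Processing Systems*, 2013.

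M. Sabanayagam, P. Esser and D. Ghoshdastidar. Analysis of convolutions, non-linearity and depth in graph neural networks using neural tangent kernel. *Transactions on Machine Learning Research*, 2023. arXiv:2210.09809.

C. Yang, Q. Wu, D. Wipf, R. Sun and J. Yan. How graph neural networks learn: Lessons from training dynamics. In *International Conference on Machine Learning*, 2024.

## A Derivations and Proofs

### A.1 Lemma 1: NTK for Linear GCN

The matrices $\mathbf V_l:=\mathbf W_l/\sqrt{h_l}$ are independent and satisfy $\mathbb E[\mathbf V_l\mathbf V_l^T]=\mathbf I$. Fix $k\in[L]$ and put $\mathbf P:=\mathbf V_1\cdots\mathbf V_{k-1}$ and $\mathbf b:=\mathbf V_{k+1}\cdots\mathbf V_L\in\mathbb R^{h_k}$, where empty products are identities. Averaging over one factor at a time gives $\mathbb E[\mathbf P\mathbf P^T]=\mathbf I_{h_0}$ and $\mathbb E[\mathbf b\mathbf b^T]=\mathbf I_{h_k}$.

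Let $\mathbf y_i^T$ be row $i$ of $\mathbf S^L\mathbf X$. Then $F_i=\mathbf y_i^T\mathbf P\mathbf W_k\mathbf b/\sqrt{h_k}$, so $\partial F_i/\partial\mathbf W_k=\mathbf P^T\mathbf y_i\mathbf b^T/\sqrt{h_k}$. Since $\mathbf P$ and $\mathbf b$ are independent,

$$
\mathbb E\left\langle\frac{\partial F_i}{\partial\mathbf W_k},\frac{\partial F_j}{\partial\mathbf W_k}\right\rangle
=\mathbf y_i^T\,\mathbb E[\mathbf P\mathbf P^T]\,\mathbf y_j\cdot\frac{\mathbb E\|\mathbf b\|^2}{h_k}
=\mathbf y_i^T\mathbf y_j .
$$

Summing over the $L$ values of $k$ proves the lemma. $\square$

### A.2 Lemma 2: Product Rule

Every class has weight $\|\mathbf w\|_1/K$, so $\sum_k\delta_{ik}w_k=K\cdot\|\mathbf w\|_1/K-\|\mathbf w\|_1=0$. Since $\delta_{kj}=\delta_{ij}$ whenever $\mathcal C_k=\mathcal C_i$,

$$
\sum_k\delta_{ik}w_k\delta_{kj}=K\sum_{k:\,\mathcal C_k=\mathcal C_i}w_k\delta_{kj}-\sum_kw_k\delta_{kj}=\|\mathbf w\|_1\delta_{ij}-0 .
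$$

This proves (1). Expanding the product now gives $\sum_k(1+a\delta_{ik})w_k(1+b\delta_{kj})=\|\mathbf w\|_1(1+ab\,\delta_{ij})$, which is (2). $\square$

### A.3 Theorem 1: Population NTKs and Their Class Separability

**Common form.** Put $\rho:=(p+(K-1)q)/K$. Since $\rho(1+(K-1)r)=p$ and $\rho(1-r)=q$, we have $\mathbf A_{ij}=\rho\,\pi_i\pi_j(1+r\delta_{ij})$. The first identity in (1), with $\mathbf w=\boldsymbol\pi$, gives $\mathbf D_{ii}=\rho\,cn\,\pi_i$. Hence $\mathbf S=\mathrm{diag}(\mathbf u)\,\mathbf R(r)\,\mathrm{diag}(\mathbf v)$ with the following data.

| $\mathbf S$ | $u_i$ | $v_i$ | $g:=\langle\mathbf u,\mathbf v\rangle$ | $\Vert\mathbf v\Vert^2$ | $\Vert\mathbf u\Vert_1$ |
|---|---|---|---|---|---|
| $\mathbf S_{sym}$ | $\sqrt{\pi_i}$ | $\sqrt{\pi_i}/(cn)$ | $1$ | $1/(cn)$ | $K\tau$ |
| $\mathbf S_{row}$ | $1$ | $\pi_i/(cn)$ | $1$ | $K\gamma/(cn)^2$ | $n$ |
| $\mathbf S_{col}$ | $\pi_i$ | $1/(cn)$ | $1$ | $n/(cn)^2$ | $cn$ |
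| $\mathbf S_{adj}$ | $\pi_i$ | $\rho\pi_i/n$ | $K\rho\gamma/n$ | $K\rho^2\gamma/n^2$ | $cn$ |

In every row, each of $\mathbf u$, $\mathbf u\odot\mathbf v$ and $\mathbf v\odot\mathbf v$ is a multiple of $(\pi_i^t)_{i\in[n]}$ for some $t\in\{0,\frac12,1,2\}$. All three are therefore balanced.

**Kernel.** Applying (2) $d$ times with $\mathbf w=\mathbf u\odot\mathbf v$ gives

$$
\mathbf S^L=g^d\,\mathrm{diag}(\mathbf u)\,\mathbf R(r^L)\,\mathrm{diag}(\mathbf v). \tag{3}
$$

By Lemma 1 and Assumption 1, $\tilde{\boldsymbol\Theta}^{(d)}=L\,\mathbf S^L(\mathbf S^L)^T$. One more application of (2), with $\mathbf w=\mathbf v\odot\mathbf v$, gives

$$
\tilde{\boldsymbol\Theta}^{(d)}_{ij}=L\,g^{2d}\|\mathbf v\|^2\,u_iu_j\big(1+r^{2L}\delta_{ij}\big). \tag{4}
$$

**Class separability.** By (1) with $\mathbf w=\mathbf u$, we have $\sum_j\delta_{ij}u_j=0$ and $\sum_j\delta_{ij}^2u_j=\|\mathbf u\|_1\delta_{ii}=(K-1)\|\mathbf u\|_1$. Multiplying (4) by $\delta_{ij}$ and summing gives

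$$
\zeta^{(d)}=L\,g^{2d}\|\mathbf v\|^2\left(\frac{K\|\mathbf u\|_1}{n}\right)^2r^{2L}. \tag{5}
$$

The eight formulas are (4) and (5) evaluated on the four rows of the table. In the last row, use $K\rho=p+(K-1)q$ and $K\rho r=p-q$. $\square$

### A.4 Analysis Without the Balance Conditions

This section is not needed for Theorem 1. It recovers the less restrictive two-class formulas in the appendix of SEG and supplies the example announced in Section 4.2.

**Only $\boldsymbol\pi$ balanced.** Let $K=2$, allow any class sizes, and write $\delta_{ij}=s_is_j$ with class signs $s_i=\pm1$. For the three normalized convolutions, $\mathbf u\odot\mathbf v=\boldsymbol\pi/(cn)$, so (3) still holds. Put $\eta:=\sum_ks_kv_k^2$. Expanding $\sum_kv_k^2(1+r^Ls_is_k)(1+r^Ls_js_k)$, and then summing against $s_is_j$, gives

$$
\begin{aligned}
\tilde{\boldsymbol\Theta}^{(d)}_{ij}&=L\,u_iu_j\Big[\|\mathbf v\|^2\big(1+r^{2L}\delta_{ij}\big)+\eta\,r^L(s_i+s_j)\Big],\\
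\zeta^{(d)}&=\frac{4L}{n^2}\Big[\|\mathbf v\|^2\big(\langle\mathbf u,\mathbf s\rangle^2+r^{2L}\|\mathbf u\|_1^2\big)+2\eta\,r^L\|\mathbf u\|_1\langle\mathbf u,\mathbf s\rangle\Big].
\end{aligned}\tag{6}
$$

These contain the expressions of SEG for $\mathbf S_{sym}$ without the condition on $\tau$, and for $\mathbf S_{row}$ without the condition on $\gamma$.

**Equal class sizes are needed for $\mathbf S_{col}$.** Let $20\sqrt{\pi_i}$ take the values $7,14,19$ on one class and $1,5,16,18$ on the other. Both lists have sum $40$, sum of squares $606$ and sum of fourth powers $171138$. (This is a known numerical identity; see Choudhry (2001) for the Diophantine system it solves.) All three conditions on $\boldsymbol\pi$ therefore hold. For $\mathbf S_{col}$, however, $\eta=\pm1/(cn)^2\ne0$. By (6), the in-class entries differ from the formula in Theorem 1 whenever $p\ne q$.

**No balance at all.** Let $K$ and $\boldsymbol\pi$ be arbitrary. Write $\mathbf R(r)=\mathbf Z\mathbf B\mathbf Z^T$, where $\mathbf Z\in\{0,1\}^{n\times K}$ is the class membership matrix and $\mathbf B_{ab}=1+r(K\mathbb 1[a=b]-1)$. Each convolution is a diagonal rescaling of $\mathbf A$, so it still equals $\mathrm{diag}(\mathbf u)\mathbf R(r)\mathrm{diag}(\mathbf v)$ for suitable $\mathbf u,\mathbf v$. Put $\mathbf G:=\mathbf Z^T\mathrm{diag}(\mathbf u\odot\mathbf v)\mathbf Z$ and $\mathbf H:=\mathbf Z^T\mathrm{diag}(\mathbf v\odot\mathbf v)\mathbf Z$. Regrouping the factors in Lemma 1 gives

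$$
\tilde{\boldsymbol\Theta}^{(d)}_{ij}=L\,u_iu_j\Big[(\mathbf B\mathbf G)^d\,\mathbf B\mathbf H\mathbf B\,(\mathbf G\mathbf B)^d\Big]_{\mathcal C_i\mathcal C_j}.
$$

For $\mathbf S_{row}$ we may take $v_i=\pi_i$ and $u_i=1/\sum_k\pi_k(1+r\delta_{ik})$, and this $u_i$ depends only on $\mathcal C_i$. Thus $\tilde{\boldsymbol\Theta}^{(d)}_{row}$ is constant on each block for every choice of degree corrections. $\square$
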